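\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Charge and Kondo scale distributions of an interacting impurity in a random matrix bath}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ground state of a spinful Anderson impurity coupled to $N$ orbitals drawn from the Gaussian orthogonal or unitary ensemble, treating the Coulomb interaction $U$ exactly. Let $\Gamma$ be the width of the impurity level and $g$ its ratio to the level spacing of the bath. When $U$ and the level energies are fixed in units of $\Gamma$, and $1\ll g\ll\sqrt{N/\log N}$, we prove that the impurity occupations have Gaussian fluctuations on the scale $g^{-1/2}$. The ratio $U/\Gamma$ may have any sign and size. The limiting covariance is given by a response function of the clean model. In the same regime we obtain a nondegenerate Gaussian law for the Kondo scale, defined as the field that half polarizes the impurity. In the opposite limit of vanishing hybridization, at fixed $N$ and $U>0$ and with the level at the Fermi energy, the $(-3/2)$ power law known for free fermions survives, but its leading term vanishes for charges between $4/7$ and $3/5$. The Gaussian laws rest on a deterministic linear response theorem for the interacting ground state near a flat band, which applies to discrete baths.
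\end{abstract}

\maketitle

\section{Introduction}

A magnetic impurity in a disordered or chaotic host sees a local density of states that changes from sample to sample. Its charge and its Kondo temperature are therefore random variables. Their distributions enter the theory of disordered Kondo alloys~\cite{DKK}, and also describe a small quantum dot attached to a larger one, the so-called Kondo box~\cite{Thimm,Kaul}. For a chaotic host, one-loop scaling predicts that the variance of the Kondo temperature is proportional to the level spacing~\cite{Kaul,KM}. The low temperature regime has been studied by slave-boson mean field theory~\cite{Liu} and by simulations~\cite{Kaul,Zhuravlev,DSF}. To our knowledge, no limit law has been proved for the interacting ground state.

Debertolis and Florens~\cite{DF} recently isolated the statistical side of this problem by coupling a free spinless level to a random matrix. They found that the charge distribution is bimodal at weak hybridization, with a $(-3/2)$ power law, and Gaussian at stronger hybridization. Their motivation was that similar distributions appear in simulations of an interacting impurity~\cite{DSF}, and they left the spinful interacting case open. Their method expresses the charge through one-particle eigenvectors, which is no longer possible with interactions.

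In this work, we establish both regimes for the Anderson model. Our main result is the Gaussian law at any fixed $U/\Gamma$, for a resonance that is wide compared with the level spacing and narrow compared with the band, in the sense of Eq.~(\ref{limit}) below. Two things stand in the way of a perturbative proof. The interaction is not small. The disorder is not small at low energy either, since the bath is discrete and the temperature is zero.

We use the expansion in imaginary time histories of the impurity~\cite{AY,Werner}. A monotonicity property confines the histories to a time window much shorter than the inverse level spacing. For a flat band their weights are Cauchy determinants, and define an Ising model with inverse square couplings. Such models have long been used for dissipative two-level systems~\cite{SD}, and we obtain their decay by adapting Refs.~\cite{AN,ACCN,DGT} and applying the inequality of Ref.~\cite{DSS}. The new step is the comparison with a rough bath. After rescaling, the Cauchy matrix of any history is orthogonal, so that the change in its weight can be controlled however many jumps it contains.

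\section{Summary of results}

The model is defined in Sec.~\ref{sec:model}. Its parameters are the level energies $\epsilon=(\epsilon_\up,\epsilon_\dn)$, the interaction $U$, the hybridization $V$ and the typical matrix element $\sigma$ of the bath. We set $\beta=1$ for the orthogonal ensemble and $\beta=2$ for the unitary one. The level spacing at the Fermi energy, the resonance width and their ratio are
\begin{equation}
\delta E=\frac{\pi\sigma}{\sqrt N},\qquad \Gamma=\frac{V^2}{\sigma\sqrt N},\qquad g=\frac{\Gamma}{\delta E}=\frac{V^2}{\pi\sigma^2}.
\end{equation}
Except in Theorem~\ref{th:weak} and its proof, energies are measured in units of $\Gamma$. By the \emph{mesoscopic limit} we mean
\begin{equation}
\label{limit}
N\to\infty,\qquad g\to\infty,\qquad \frac{g^2\log N}{N}\to0,\qquad U,\epsilon\ \text{fixed}.
\end{equation}

Let $n_s$ be the ground state occupation of spin $s$, and $n_d=n_\up+n_\dn$ the charge. Let $n_s^0$ be the occupation for an infinitely wide flat band. Let $K_s(x)$ be the derivative of this occupation with respect to the squared coupling of one extra bath level at energy $x$, see Eq.~(\ref{defK}).

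\begin{theorem}[Gaussian charge distribution]
\label{th:main}
For all real $U,\epsilon_\up,\epsilon_\dn$, the quantities $n_s^0$ and $K_s$ exist, and $K_s\in L^2(\mathbb R)$. In the mesoscopic limit, the vector $\sqrt g\,(n_s-n_s^0)_{s=\up,\dn}$ converges in law to a centered Gaussian vector with covariance
\begin{equation}
\label{cov}
\frac{2}{\beta\pi^2}\int_{-\infty}^{\infty}K_s(x)K_{s'}(x)\,dx .
\end{equation}
If $\epsilon_\up=\epsilon_\dn$, the limiting law of the charge has strictly positive variance.
\end{theorem}

Now apply a Zeeman field to the impurity, $\epsilon_{\up}=\epsilon_d-B$ and $\epsilon_\dn=\epsilon_d+B$. We define the Kondo scale of a sample by
\begin{equation}
T_K=\inf\{B:\ n_\up-n_\dn\ge\tfrac12\}.
\end{equation}

\begin{theorem}[Gaussian Kondo scale]
\label{th:TK}
For all real $U,\epsilon_d$, there is a unique field $T_K^0>0$ at which $n^0_\up-n^0_\dn=1/2$, and the slope $\chi_m=\partial_B(n^0_\up-n^0_\dn)$ is positive there. In the mesoscopic limit, $\sqrt g\,(T_K-T_K^0)$ converges in law to a centered Gaussian with variance
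\begin{equation}
\frac{2}{\beta\pi^2\chi_m^2}\int_{-\infty}^\infty\big[K_\up(x)-K_\dn(x)\big]^2dx>0,
\end{equation}
where $K_s$ is evaluated at $B=T_K^0$.
\end{theorem}

For this definition of $T_K$, the theorem confirms the $\sqrt{\delta E}$ scaling predicted in Refs.~\cite{Kaul,KM}. The weak coupling regime is more elementary.

\begin{theorem}[Power law at weak coupling]
\label{th:weak}
Fix $N$, $\sigma$ and $U>0$, and take $\epsilon_\up=\epsilon_\dn=0$. For every continuous $f$ supported in a compact subset of $(0,1)$,
\begin{equation}
\label{weak}
\lim_{V\to0}\frac{\E f(n_d)}{V}=\frac{\varrho_N\,\E|\phi(1)|}{2}\int_0^1 f(n)\,
\frac{\sqrt2\,\mathbf 1_{n<4/7}+\mathbf 1_{n>3/5}}{[n(1-n)]^{3/2}}\,dn .
\end{equation}
Here $\varrho_N$ is the mean number of bath levels per unit energy at zero, and $\phi$ is a uniform unit vector in $\mathbb R^N$ ($\beta=1$) or $\mathbb C^N$ ($\beta=2$).
\end{theorem}

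Theorem~\ref{th:weak} is proved in Sec.~\ref{sec:weak}. In Sec.~\ref{sec:hist} we derive an exact formula for the first order change in the weight of a history. It leads in Sec.~\ref{sec:response} to a linear response theorem for rough baths, from which Theorems~\ref{th:main} and~\ref{th:TK} follow in Sec.~\ref{sec:largeN}. The supporting lemmas are proved in the appendices. Constants $c,C>0$ may depend on $U$ and $\epsilon$.

\section{Interacting random matrix impurity model}
\label{sec:model}

The Hamiltonian is
\begin{equation}
\label{H}
H=\sum_s\epsilon_s\hat n_s+U\hat n_\up\hat n_\dn+V\sum_s(d_s^\dagger c_{1s}+\mathrm{H.c.})+\sum_s\sum_{i,j=1}^NG_{ij}c^\dagger_{is}c_{js},
\end{equation}
where $\hat n_s=d_s^\dagger d_s$. The real symmetric or Hermitian matrix $G$ has density proportional to $\exp(-\beta\,\mathrm{Tr}\,G^2/4\sigma^2)$. The chemical potential is zero, and the energy is minimized over the whole Fock space. We evaluate $n_s$ in a ground state of definite particle number. If there are several, any measurable choice will do.

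The eigenvalues $e_j$ and eigenvectors $\phi_j$ of $G$ affect the impurity only through the measure
\begin{equation}
\mu_N=V^2\sum_j|\phi_j(1)|^2\,\delta_{e_j}.
\end{equation}
More generally, a \emph{bath} is a nonzero positive measure $\mu$ on $\mathbb R$ with no atom at zero. We call it \emph{finite} if it consists of finitely many atoms. An atom $v^2\delta_x$ represents a level of energy $x$ with hopping $v$ to the impurity. For a finite bath, let $E(\mu,\epsilon)$ be the ground state energy and $n_s(\mu,\epsilon)$ the zero temperature limit of the thermal occupation. The function $E$ is concave in $\epsilon$, and the occupations in any ground state form a supergradient of it.

The flat band is $\mu_0=dx/\pi$. Consider a bath $\mu=\mu_0+\rho$, where $\rho$ is a finite signed measure of compact support. We restrict $\mu$ to $[-\Omega,\Omega]$, approximate it weakly on each half-line by finite baths, and then let $\Omega\to\infty$. The notation $n_s(\mu,\epsilon)$ stands for any limit point obtained in this way, and our estimates hold for all of them. We define
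\begin{equation}
\label{defK}
n_s^0=n_s(\mu_0,\epsilon),\qquad
K_s(x)=\lim_{\lambda\downarrow0}\frac{n_s(\mu_0+\lambda\delta_x,\epsilon)-n_s^0}{\lambda}\quad(x\ne0),\qquad
\chi_{ss'}=-\frac{\partial n_s^0}{\partial\epsilon_{s'}} .
\end{equation}
We shall see that these quantities exist and do not depend on the approximation.

\section{Bimodal charge distribution}
\label{sec:weak}

We first keep a single bath level of energy $e$ and hopping $v>0$, and forbid double occupancy of the impurity. The lowest energies with zero, one, two and three electrons are
\begin{equation}
0,\qquad E_1=\frac e2-\sqrt{\frac{e^2}4+v^2},\qquad E_2=\frac{3e}2-\sqrt{\frac{e^2}4+2v^2},\qquad 2e .
\end{equation}
The two-electron state is a singlet, in which the hopping is enhanced to $\sqrt2v$. We have $E_1<0$ and $E_2<2e$, and $E_2<E_1$ exactly when $e<v/\sqrt6$. Hence
\begin{equation}
\label{twosite}
n_d=\frac12+\frac{e}{2\sqrt{e^2+8v^2}}\quad(e<v/\sqrt6),\qquad
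n_d=\frac12+\frac{e}{2\sqrt{e^2+4v^2}}\quad(e>v/\sqrt6).
\end{equation}
The charge jumps from $4/7$ to $3/5$ at the crossing. On the second branch $de/dn_d=\frac v2[n_d(1-n_d)]^{-3/2}$, and on the first it is $\sqrt2$ times this expression.

\begin{proof}[Proof of Theorem~\ref{th:weak}]
At $V=0$ the ground states consist of the Fermi sea and an empty or singly occupied impurity. The hybridization has norm at most $2V$. If $U$ and all $|e_j|$ exceed $AV$, a ground state therefore has weight at most $2/A$ outside this subspace. Since its particle number is definite, $n_d$ is within $O(1/A)$ of $0$ or $1$. We fix $A$ so large that $f(n_d)=0$ in this case.

The two-point density of the eigenvalues is bounded, so two of them lie in $[-V^{2/3},V^{2/3}]$ with probability $O(V^{4/3})$. There remains the case of one level $e_j=Vx$ with $|x|\le A$, all others being outside that interval. Degenerate perturbation theory then reduces $H$ to the two-site problem with $v=V|\phi_j(1)|$, up to a constant and an error $O(V^{4/3})$. Thus $n_d$ converges to (\ref{twosite}) away from the crossing. The eigenvector is uniform and independent of the spectrum. Dominated convergence and the change of variable from $x$ to $n_d$ give (\ref{weak}).
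\end{proof}

\section{Exact formula for the weight of a history}
\label{sec:hist}

\subsection{Histories in a time window}

Let $L\ge2$ be an integer. A history of one spin species is a function $n:\mathbb R\to\{0,1\}$ equal to a prescribed boundary value outside $[0,L]$. It has downward jumps $t_1<\dots<t_k$, which alternate with upward jumps $t'_1<\dots<t'_k$. Expanding in the hopping and applying Wick's theorem in the Fermi sea gives it the weight~\cite{Werner}
\begin{equation}
\label{weight}
\W_\mu(n)=\pm\det\big[\Delta_\mu(t_i-t'_j)\big],\qquad
\Delta_\mu(t)=\mathrm{sgn}(t)\int_{xt<0}e^{xt}\mu(dx).
\end{equation}
The sign depends only on $k$ and the boundary value, and makes the weight nonnegative. A pair of histories has weight
\begin{equation}
\label{pair}
\W_\mu(n_\up)\W_\mu(n_\dn)\exp\Big[-\int_0^L(\epsilon_\up n_\up+\epsilon_\dn n_\dn+Un_\up n_\dn)\,dt\Big].
\end{equation}
Put $\xi_\up=n_\up$, and put $\xi_\dn=1-n_\dn$ if $U\ge0$ and $\xi_\dn=n_\dn$ otherwise. The boundary conditions $+$ and $-$ mean that both $\xi_s$ equal $1$, respectively $0$, outside the window.

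\begin{lemma}
\label{lem:sand}
Let $\mu$ be a finite bath and $p$ a probability density on $[0,L]$. Then $n_s(\mu,\epsilon)$ lies between the averages of $\int p\,n_s\,dt$ under (\ref{pair}) with the boundary conditions $+$ and $-$. It also lies between the occupations of a noninteracting level at the energies $\epsilon_s\pm|U|$.
\end{lemma}

For the flat band $\Delta_{\mu_0}(t)=1/(\pi t)$, and the integrals over jump times need a cutoff. We restrict the jumps to $a\mathbb Z$, where $a$ is a small negative power of $2$, and use the weights $a^{2k}\W_\mu$.

\begin{lemma}
\label{lem:cont}
Fix $L$ and a bath $\mu_0+\rho$ as in Sec.~\ref{sec:model}. Let $f$ be a bounded function of the histories, continuous in $L^1$. Its unnormalized averages on the lattice as $a\to0$, and for the approximating finite baths, have the same limit after division by factors independent of $f$, $\rho$ and $\epsilon$. This limit is positive for $\rho=0$ and $f=1$.
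\end{lemma}

Both lemmas are proved in Appendix~\ref{app:hist}. For the flat band, Cauchy's determinant formula gives
\[
\log(a^{2k}\W_{\mu_0})=\frac12\sum_{i,j}(n_i-n_{i-1})(n_j-n_{j-1})\,\varphi(i-j),
\]
where $n_i$ is the value on the $i$th lattice cell, $\varphi(m)=\log|m|$ for $m\neq0$, and $\varphi(0)=\log(a/\pi)$. Two summations by parts yield
\begin{equation}
\label{ising}
a^{2k}\W_{\mu_0}(n)=\exp\Big[-\sum_{i<j}J_{j-i}(n_i-n_j)^2\Big],\qquad
J_1=\frac12\log\frac{\pi}{2a},\quad J_m=\frac12\log\frac{m^2}{m^2-1}\ \ (m\ge2).
\end{equation}
In the variables $\xi$, the weight (\ref{pair}) thus describes two ferromagnetic Ising chains in a field, joined by rungs of coupling $a|U|/2$.

We write $\av{\cdot}^\pm$ for the normalized averages in this flat band lattice model, and omit the sign when either may be used. We set $\tilde F=F-\av F$ and $\av{F;F'}=\av{\tilde F\tilde F'}$. The roughness of a pair of histories at time scale $\ell$ is measured by
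\begin{equation}
Y_\ell=\sum_s\iint\frac{|n_s(u+v)-n_s(u)|}{v^2+\ell^2}\,du\,dv .
\end{equation}
For $\ell\le1$ we put $\lambda_\ell=\log(2L/\ell)$.

\begin{lemma}
\label{lem:mix}
The following bounds hold uniformly in $L$ and in small $a$. In (a) and (b), $F$ is a real function with $|F(n)-F(n')|\le\sum_s\int_0^L\eta(t)|n_s-n_s'|\,dt$.

(a) $\log\av{e^{\tilde F}}\le C\|\eta\|_\infty\int_0^L\eta\,dt$.

(b) If $f$ depends only on a time interval of length $2$, then $|\av{f;F}|\le C\|\eta\|_\infty\av{|f|}$.

(c) The measures $\av\cdot^\pm$ have a coupling in which the mean $L^1$ distance is at most $C\log^2L$.

(d) For $\ell\le1$, $\log\av{e^{Y_\ell/\lambda_\ell}}\le CL\lambda_\ell$. In particular $\av{Y_\ell}\le CL\lambda_\ell^2$.
\end{lemma}

Part (d) is proved in Appendix~\ref{app:hist} and the other parts in Appendix~\ref{app:perc}. When $\eta$ is constant we call it a Lipschitz constant of $F$. By (a), such an $F$ is sub-Gaussian with variance at most $C\eta^2L$.

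Let $\bar n_s=L^{-1}\int_0^Ln_s\,dt$. The three lemmas place all limit points $n_s(\mu_0,\epsilon)$ in an interval of length $C\log^2L/L$, for every $L$. Thus $n_s^0$ is well defined, and
\begin{equation}
\label{n0}
\Big|\lim_{a\to0}\av{\bar n_s}^\pm-n_s^0\Big|\le C\frac{\log^2L}{L}.
\end{equation}

\subsection{Change of bath}

For one history, define residues $\alpha_i,\alpha_j'$ by
\begin{equation}
\label{Q}
Q(z)=\prod_i\frac{z-t_i}{z-t_i'}=1-\sum_j\frac{\alpha'_j}{z-t'_j},\qquad \frac1{Q(z)}=1+\sum_i\frac{\alpha_i}{z-t_i}.
\end{equation}
They all have the same sign, because the jumps alternate. For a function $\gamma$, set
\begin{equation}
O_{ij}=\frac{\sqrt{\alpha_i\alpha_j'}}{t_i-t_j'},\qquad T[\gamma]=\sum_{i,j}O_{ij}^2\,\gamma(t_i-t'_j).
\end{equation}

\begin{lemma}
\label{lem:det}
Write $\pi t\Delta_\mu(t)=1+\gamma(t)$. If $T[\gamma^2]\le1/4$, then
\begin{equation}
\label{logdet}
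\Big|\log\frac{\W_\mu(n)}{\W_{\mu_0}(n)}-T[\gamma]\Big|\le T[\gamma^2].
\end{equation}
Moreover, for $\mathrm{Im}\,\zeta>0$,
\begin{equation}
\label{Phi}
\Phi_\zeta:=T\Big[\frac{t}{t-\zeta}\Big]=\frac1{2\pi i\zeta}\int_{-\infty}^\infty\Big(e^{-2\pi i(p_\zeta*n)(u)}-1\Big)du,\qquad
p_\zeta(v)=\frac{\zeta}{2\pi i\,(v^2-\zeta^2/4)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $Q(t_i)=0$, we have $\sum_j\alpha_j'/(t_i-t_j')=1$. Subtracting two of these identities shows that distinct rows of $O$ are orthogonal. Each row has unit norm, because $\sum_j\alpha'_j/(t_i-t'_j)^2=Q'(t_i)=1/\alpha_i$. So $O$ is an orthogonal matrix.

The ratio of weights is $\det(1+O^{\mathsf T}X)$, where $X_{ij}=O_{ij}\gamma(t_i-t_j')$. The matrix $O^{\mathsf T}X$ has trace $T[\gamma]$ and squared Hilbert--Schmidt norm $T[\gamma^2]$. This quantity bounds the sum of the squared moduli of its eigenvalues. Applying $|\log(1+z)-z|\le|z|^2$, valid for $|z|\le1/2$, to each eigenvalue gives (\ref{logdet}).

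Partial fractions give $\Phi_\zeta=-\zeta^{-1}\sum_i\alpha_iQ(t_i-\zeta)$. By closing the contour in the lower half-plane, this equals
\[
\frac1{2\pi i\zeta}\int\Big[\frac{Q(u-\zeta/2)}{Q(u+\zeta/2)}-1\Big]du .
\]
Finally $Q(z)=\exp\int[n(v)-n(\infty)]\,dv/(v-z)$. The integer $n(\infty)$ drops out of the ratio because $\int p_\zeta=1$, and we obtain (\ref{Phi}).
\end{proof}

The orthogonality of $O$ is classical in the theory of rank one perturbations, and the same algebra appears with energies in place of times in Ref.~\cite{DF}. Equation~(\ref{Phi}) is related to the solution of the x-ray edge problem~\cite{ND}. Its use here is that the jump times have disappeared from the right-hand side.

From now on $T$ and $\Phi_\zeta$ are summed over both spins. For $\mathrm{Im}\,\zeta<0$ we use complex conjugation. If $|\mathrm{Re}\,\zeta|\le|\mathrm{Im}\,\zeta|$ and $|\zeta|=\ell$, then $|p_\zeta(v)|\le C\ell/(v^2+\ell^2)$. We may subtract the integer $n(u)$ in the exponent of (\ref{Phi}). Therefore
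\begin{equation}
\label{Phibounds}
\Phi_\zeta\ \text{has Lipschitz constant}\ C/\ell,\qquad|\Phi_\zeta|\le CL/\ell,\qquad|\Phi_\zeta|\le CY_\ell .
\end{equation}

\section{Response to a rough bath}
\label{sec:response}

We call a bath $\mu_0+\rho$ \emph{$r$-rough} if $\rho$ is supported in $[-r^{-6},r^{-6}]$ and
\begin{equation}
\label{rough}
|\rho((0,y])|+|\rho([-y,0))|\le r\sqrt y\qquad\text{for all }y>0 .
\end{equation}
This allows a discrete spectrum near the Fermi energy, with spacing of order $r^2$.

\begin{proposition}
\label{prop}
The limits (\ref{defK}) exist and $K_s\in L^2$. For every small $r$ there are functions $K_s^{(r)}$ such that, for all $r$-rough baths and all $h\in\mathbb R^2$ with $|h|\le r$,
\begin{equation}
\label{response}
n_s(\mu_0+\rho,\epsilon+h)=n_s^0+\int K_s^{(r)}d\rho-\sum_{s'}\chi_{ss'}h_{s'}+O(r^{7/6}).
\end{equation}
They satisfy $\|K^{(r)}_s-K_s\|_2\le Cr^{1/7}$ and
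\begin{equation}
\label{Kbound}
|K_s^{(r)}(x)|+|x\,\partial_xK_s^{(r)}(x)|\le C\,\frac{(|\log r|+|\log|x||)^2}{1+|x|}.
\end{equation}
\end{proposition}

\begin{proof}
Take $L=\lceil r^{-6/5}\rceil$. We write $\lesssim$ for bounds that hold up to a factor $C|\log r|^C$, uniformly in small $a$.

\emph{Step 1: linearization of the weight.} Let $\kappa=\Delta_\mu-\Delta_{\mu_0}$, so that $\gamma(t)=\pi t\kappa(t)$. The two branches of $\kappa$ extend analytically to the two sectors $|\mathrm{Im}\,z|\le|\mathrm{Re}\,z|$. There, integration by parts and (\ref{rough}) give
\begin{equation}
\label{kappa}
|\kappa(z)|\le Cr\min(|z|^{-1/2},r^{-3}).
\end{equation}
For $|t|\le L$ this implies $\gamma(t)^2\le Cr^2\int_{r^6}^{2L}t^2(t^2+\ell^2)^{-1}d\ell$. The functional $T$ is positive, and $T[t^2/(t^2+\ell^2)]=\mathrm{Re}\,\Phi_{i\ell}\le CL/\ell$. Hence $T[\gamma^2]\lesssim r^2L$ for every history.

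Let $\mathsf X$ be the positively oriented boundary of the two sectors. We represent $\kappa$ by Cauchy's formula on $\mathsf X$. By Lemma~\ref{lem:det}, passing from $(\mu_0,\epsilon)$ to $(\mu_0+\rho,\epsilon+h)$ multiplies (\ref{pair}) by $e^{F+F_2}$, where
\begin{equation}
\label{F}
F=\frac i2\int_{\mathsf X}\kappa(\zeta)\Phi_\zeta\,d\zeta-L\sum_sh_s\bar n_s,\qquad|F_2|\lesssim r^2L .
\end{equation}

\emph{Step 2: a covariance bound.} If $F'$ has Lipschitz constant $\eta$, and $\zeta\in\mathsf X$ has modulus $\ell$, we claim that
\begin{equation}
\label{covbound}
|\av{\Phi_\zeta;F'}|\le CL\eta\,b(\ell),\qquad b(\ell)=\lambda_\ell^2\ \ (\ell\le1),\qquad b(\ell)=1/\ell\ \ (\ell>1).
\end{equation}
For $\ell>1$ this follows from Cauchy--Schwarz and Lemma~\ref{lem:mix}(a). For $\ell\le1$, write the exponent in (\ref{Phi}) as
\[
-2\pi i\int p_\zeta(v)[n(u+v)-n(u)]\,dv=A_u+A'_u,
\]
where $A_u$ comes from $|v|\le1$ and $A_u'$ from $|v|>1$. The function $f_u=(e^{A_u}-1)/(2\pi i\zeta)$ depends only on $[u-1,u+1]$, and $\int|f_u|\,du\le CY_\ell$. Parts (b) and (d) of Lemma~\ref{lem:mix} bound its contribution by $CL\eta\lambda_\ell^2$. The remainder is $\int e^{A_u}(e^{A'_u}-1)\,du/(2\pi i\zeta)$. It has Lipschitz constant $C$, because $\int_{|v|>1}|p_\zeta|\le C\ell$. Cauchy--Schwarz bounds its contribution by $CL\eta$, which proves (\ref{covbound}).

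Taking $F'=\overline{\Phi_\zeta}$ gives $\av{|\tilde\Phi_\zeta|^2}\le CLb(\ell)/\ell$. Minkowski's inequality and (\ref{kappa}) then give
\begin{equation}
\label{varF}
\av{\tilde F^2}\lesssim r^2L .
\end{equation}

\emph{Step 3: tails.} Write $F=F^<+F^>$, where $F^<$ is the part of the contour integral with $|\zeta|<L^{-1/2}$. Put $q=r^{-1/20}$. The function $F^>$ has Lipschitz constant $CrL^{1/4}$, so
\[
\log\av{e^{\pm2q\tilde F^>}}\le Cq^2r^2L^{3/2}\le Cr^{1/10}.
\]
Also $|F^<|\le Cr\int_0^{L^{-1/2}}\ell^{-1/2}Y_\ell\,d\ell$. The measure $Cqr\ell^{-1/2}\lambda_\ell\,d\ell$ on this interval has mass less than one. Jensen's inequality and Lemma~\ref{lem:mix}(d) give
\[
\log\av{e^{2q|F^<|}}\lesssim qrL^{3/4}\le Cr^{1/20}.
\]
Consequently $\av{e^{q|\tilde F|}}\le C$. Outside an event of probability $O(r^{100})$, we have both $|\tilde F|\le1$ and $|\bar n_s-\av{\bar n_s}|\lesssim L^{-1/2}$.

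\emph{Step 4: expansion of the average.} Write $e^{\tilde F+F_2}=1+\tilde F+\mathcal E$, with $|\mathcal E|\lesssim(\tilde F^2+r^2L)e^{|\tilde F|}$. Steps 2 and 3 give
\[
\av{|\mathcal E|}\lesssim r^2L,\qquad|\av{\bar n_s;\mathcal E}|\lesssim r^2L^{1/2},\qquad|\av{\bar n_s;F}|\lesssim r .
\]
It follows that
\begin{equation}
\label{expand}
\bigg|\frac{\av{\bar n_se^{F+F_2}}}{\av{e^{F+F_2}}}-\av{\bar n_s}-\av{\bar n_s;F}\bigg|\lesssim r^2L^{1/2}\le Cr^{7/5}.
\end{equation}
By (\ref{Phibounds}) and Lemma~\ref{lem:mix}(d), $\av F$ stays bounded as $a\to0$. So the denominator has a positive limit, and Lemma~\ref{lem:cont} applies to the normalized average.

\emph{Step 5: the two boundary conditions.} By (\ref{covbound}), $|\av{\bar n_s;F^<}^\pm|\lesssim rL^{-1/4}$. For $F^>$ we use the coupling of Lemma~\ref{lem:mix}(c), and put $\eta=CrL^{1/4}$. The centered versions of $\bar n_s$ in the two copies differ in mean by $\lesssim1/L$, and those of $F^>$ by $\lesssim\eta$. Outside an event of probability $O(r^{100})$, their sizes are $\lesssim L^{-1/2}$ and $\lesssim\eta L^{1/2}$. Hence
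\[
|\av{\bar n_s;F}^+-\av{\bar n_s;F}^-|\lesssim rL^{-1/4}\le r^{13/10}.
\]
Together with Lemma~\ref{lem:sand}, Eq.~(\ref{n0}) and Eq.~(\ref{expand}), this gives
\begin{equation}
\label{linear}
n_s(\mu_0+\rho,\epsilon+h)=n_s^0+\lim_{a\to0}\av{\bar n_s;F}^++O(r^{7/6}).
\end{equation}
The middle term equals $\int K_s^{(r)}d\rho-\sum_{s'}\chi_{ss'}^{(r)}h_{s'}$, where
\begin{equation}
\label{Kr}
K_s^{(r)}(x)=\frac i2\int_{\mathsf X}\Delta_{\delta_x}(\zeta)\lim_{a\to0}\av{\bar n_s;\Phi_\zeta}^+d\zeta,\qquad
\chi^{(r)}_{ss'}=\lim_{a\to0}L\av{\bar n_s;\bar n_{s'}}^+ .
\end{equation}
These limits exist by Lemma~\ref{lem:cont}. By (\ref{covbound}), the left side of (\ref{Kbound}) is at most $C\int_0^\infty e^{-|x|\ell/2}b(\ell)\,d\ell$, which proves (\ref{Kbound}). The integrals may be exchanged because $|\rho|\le\mu+\mu_0$ gives mass $O(\sqrt y)$ to $[-y,y]$ for $y\le1$.

\emph{Step 6: the limit $r\to0$.} Let $r/2\le r'\le r$ and $|x|\le r^{-6}$. The bath with $\rho=\frac r2\sqrt{|x|}\,\delta_x$ is both $r$-rough and $r'$-rough. Comparing the two versions of (\ref{linear}) gives
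\[
|K_s^{(r)}(x)-K_s^{(r')}(x)|\le Cr^{1/6}|x|^{-1/2}.
\]
We use this for $r\le|x|\le1/r$ and (\ref{Kbound}) elsewhere, and find $\|K_s^{(r)}-K_s^{(r')}\|_2\lesssim r^{1/6}$. Summing over dyadic scales, $K_s^{(r)}$ converges pointwise, and in $L^2$ at the stated rate. The same test baths identify the limit with (\ref{defK}). The same comparison with $\rho=0$ and $|h|=r/2$ shows that $\chi$ exists and that $\chi^{(r)}=\chi+O(r^{1/6})$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:pos}, shows that the response does not vanish.

\begin{lemma}
\label{lem:pos}
For either sign, $\chi_\pm:=\chi_{\up\up}+\chi_{\dn\dn}\pm2\chi_{\up\dn}>0$. If $e^{2\pi in^0_\dn}=\pm e^{2\pi in_\up^0}$, then $\|K_\up\pm K_\dn\|_2>0$.
\end{lemma}

\section{Large $N$ solution}
\label{sec:largeN}

\subsection{Roughness of the random bath}

In units of $\Gamma$ the half-bandwidth is $D=2N/(\pi g)$, and $D\gg g$ in the mesoscopic limit. Let $\mu_{\rm sc}=\pi^{-1}(1-x^2/D^2)_+^{1/2}dx$. By the invariance of the ensemble~\cite{Mehta}, we may write
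\begin{equation}
\mu_N=\frac1{\pi g}\sum_j\frac{w_j}{\bar w}\,\delta_{e_j}.
\end{equation}
The $w_j$ are independent Porter--Thomas variables of mean $1$ and variance $2/\beta$, independent of the spectrum, and $\bar w$ is the mean of the $N$ weights that occur. We label the positive eigenvalues by $j=1,2,\dots$ in increasing order, and continue $(w_j)$ to an infinite sequence. Negative energies are treated in the same way, with independent weights.

Let $M(y)$ count the eigenvalues in $(0,y]$, and let $M_{\rm sc}(y)=\pi g\,\mu_{\rm sc}((0,y])$. Let $S(t)$ interpolate linearly the sums $\sum_{1\le j\le t}(w_j-1)$. Then
\begin{equation}
\label{X}
X(y):=(\mu_N-\mu_{\rm sc})((0,y])=\frac1{\pi g}\Big[M-M_{\rm sc}+S(M)+\big(M+S(M)\big)\big(\bar w^{-1}-1\big)\Big].
\end{equation}
We use two facts about the spectrum, both uniform in $N$ and in $0<y\le\infty$:
\begin{equation}
\label{NV}
\E M(y)\le Cgy,\qquad \E\big[M(y)-M_{\rm sc}(y)\big]^2\le C\log\big(2+M_{\rm sc}(y)\big).
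\end{equation}
The first is the classical bound on the mean level density~\cite{Mehta}. The second is Theorem~7 of Ref.~\cite{NV}.

Apply Chebyshev's inequality at $y=\infty$ and at the points where $M_{\rm sc}$ is a perfect square. By monotonicity of $M$, the variable $\sup_y|M-M_{\rm sc}|/(1+\sqrt{M_{\rm sc}})$ is tight. The first bound in (\ref{NV}) shows that $1/(ge_1)$ is tight. Moreover $\sup_t|S(t)|/\sqrt{t\log(2+t)}$ is almost surely finite, and $\sqrt N(\bar w-1)$ is tight. Since $M\le N$, Eq.~(\ref{X}) shows that
\begin{equation}
\label{tight}
\sup_{y>0}\frac{\sqrt g\,|X(y)|}{\sqrt{y\log(2+gy)}}\quad\text{is tight.}
\end{equation}
We now choose
\begin{equation}
r=\frac{\log g}{\sqrt g},\qquad\Lambda=r^{-6},\qquad\rho=(\mu_N-\mu_{\rm sc})\mathbf 1_{|x|\le\Lambda}.
\end{equation}
With probability tending to one, $\mu_0+\rho$ is an $r$-rough bath, and $|X(y)|\le r\sqrt y\log(2+y)$ for all $y$, on both half-lines. The bath $\mu_0+\rho$ differs from $\mu_N$ by the shape of the band and by the noise above $\Lambda$. Appendix~\ref{app:UV} proves that these matter little.

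\begin{lemma}
\label{lem:UV}
On this event, there are finite baths $\mu'$ approximating $\mu_0+\rho$ such that, for $|h|\le1$,
\[
E(\mu',\epsilon+h)-E(\mu_N,\epsilon+h)=\mathrm{const}+O(\theta^2),\qquad \theta^2=\frac{\log D}D+r^3,
\]
where the additive constant does not depend on $h$.
\end{lemma}

\subsection{Gaussian laws}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Condition (\ref{limit}) gives $\theta=o(g^{-1/2})$. Let $h=O(g^{-1/2})$. By concavity, the occupation $n_s$ of the random model at $\epsilon+h$ lies between the two difference quotients of $E(\mu_N,\cdot)$ with steps $\pm\theta$ in $\epsilon_s$. We apply Lemma~\ref{lem:UV} and then concavity again. Up to $O(\theta)$, $n_s$ lies between the occupations for $\mu'$ with $\epsilon_s+h_s$ shifted by $\pm\theta$. Proposition~\ref{prop} gives
\begin{equation}
\label{final}
n_s=n_s^0+\int K_s^{(r)}d\rho-\sum_{s'}\chi_{ss'}h_{s'}+o(g^{-1/2})\qquad\text{in probability.}
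\end{equation}

We next replace $X$ by $X_*(y)=S(gy)/(\pi g)$. Integrate by parts and use (\ref{Kbound}). Since $X_*$ also satisfies (\ref{tight}), the energies outside $[g^{-1/2},g^{1/2}]$ and the boundary term at $\Lambda$ contribute $\lesssim g^{-3/4}$.

Inside this range, $|M_{\rm sc}-gy|\le gy^3/D^2\le g^{1/2}$. Independence of the weights and the spectrum then gives
\[
\E|S(M)-S(gy)|\le C(\E|M-gy|)^{1/2}\le Cg^{1/4}.
\]
We may assume $|\bar w-1|\le1/g$, because $N\gg g^2$. On that event, Eq.~(\ref{X}) bounds the mean of $|X-X_*|$ by $Cg^{-3/4}(1+y)$. So this range also contributes $\lesssim g^{-3/4}$, in probability.

For any $f\in L^2$, the variable
\[
\sqrt g\int_0^\infty f\,dX_*=\frac{\sqrt g}\pi\sum_{j\ge1}(w_j-1)\int_{(j-1)/g}^{j/g}f\,dy
\]
has variance at most $2\|f\|_2^2/(\beta\pi^2)$. If $f$ is continuous with compact support, Lindeberg's theorem shows that it tends to a Gaussian of variance $\frac{2}{\beta\pi^2}\int_0^\infty f^2$. The variance bound extends this to any sequence of functions converging in $L^2$. We apply it to linear combinations of the $K_s^{(r)}\mathbf 1_{|x|\le\Lambda}$, and add the independent contribution of negative energies. This proves (\ref{cov}).

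If $\epsilon_\up=\epsilon_\dn$, then $n_\up^0=n_\dn^0$, and Lemma~\ref{lem:pos} with the upper sign gives positivity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:TK}]
The clean magnetization vanishes at $B=0$ and has derivative $\chi_->0$ at every $B$. By Lemma~\ref{lem:sand}, $n_s^0$ lies between the free values $\frac12-\frac1\pi\arctan(\epsilon_s\pm|U|)$. So the magnetization tends to $1$ as $B\to\infty$, and $T_K^0$ exists and is unique.

Take $B=T_K^0+y/\sqrt g$. By (\ref{final}) and the preceding proof, $\sqrt g\,(n_\up-n_\dn-\frac12)$ converges in law to $\chi_my+Z$, where $Z$ is a centered Gaussian of variance $2\|K_\up-K_\dn\|_2^2/(\beta\pi^2)$. This variance is positive by Lemma~\ref{lem:pos} with the lower sign. In each sample the magnetization is nondecreasing in $B$, by concavity of the energy. Hence $\sqrt g\,(T_K-T_K^0)$ converges in law to $-Z/\chi_m$.
\end{proof}

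As a check, for $U=0$ and $\epsilon=0$ the free Green function gives
\[
K_s(x)=\frac1\pi\int_0^\infty\frac{x\,d\omega}{(\omega^2+x^2)(1+\omega)^2},\qquad\int K_s^2\,dx=\frac{\pi^2-4}{8\pi}.
\]
For $\beta=1$, the squared width of one occupation is then $(\frac14-\frac1{\pi^2})\sigma^2/V^2\simeq0.149\,\sigma^2/V^2$. The approximate formula of Ref.~\cite{DF}, matched there to the other end of the diluted regime, has the coefficient $0.137$.

\section{Conclusion}

Both regimes found for a free level in Ref.~\cite{DF} persist in the Anderson model. At weak hybridization, repulsion preserves the $(-3/2)$ law but removes an interval of charges from its leading term. In the mesoscopic limit, the charge and the Kondo scale are Gaussian at any fixed interaction. To leading order their fluctuations come from the Porter--Thomas weights alone, and the interaction enters through the response of the clean impurity.

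Several questions remain open. Our constants depend on $U/\Gamma$, so the theorems do not describe a joint limit in which $T_K$ becomes comparable to the level spacing. They also do not cover $V\propto\sqrt N\sigma$, where the curvature of the band destroys the Cauchy structure. Finally, we have no closed form for $K_s$ at $U\ne0$. Since it is a property of the clean model, it could be computed numerically without any disorder averaging.

\appendix

\section{Properties of the histories}
\label{app:hist}

\subsection{Monotonicity: proof of Lemma~\ref{lem:sand}}

Consider first one free species. After tridiagonalization it lives on a chain with negative hoppings and with the impurity at one end. In the occupation basis, $e^{-tH}$, $d$ and $d^\dagger$ then have nonnegative entries. This is the reason for the absence of a sign problem~\cite{Yoo}. At positive temperature the trace therefore defines a probability measure on periodic histories. Every pattern of values at finitely many times has positive probability, as the one-particle sector already shows.

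Tilt this measure by $\exp\sum_jh_jn(u_j)$ with arbitrary real $h_j$. The inserted operators are Gaussian, so Wick's theorem applies. For $u_i<u_j$, the covariance of $n(u_i)$ and $n(u_j)$ is
\[
\av{d^\dagger(u_j)d(u_i)}\,\av{d(u_j)d^\dagger(u_i)}\ge0,
\]
with brackets denoting the tilted trace. Sending the other fields to $\pm\infty$ shows that any two values are positively correlated given all the others. For a strictly positive measure, this is equivalent to the FKG lattice condition~\cite{FKG}.

The product measure of the two species satisfies this condition in the variables $\xi$. So does its tilt by a Riemann sum for the interaction. Refining the time grid and applying the FKG inequality, we see that conditioning on $\xi\equiv1$ outside $[0,L]$ raises the mean of $\int p\,\xi_s\,dt$. Conditioning on $\xi\equiv0$ lowers it. As the temperature goes to zero, the evolution outside the window projects the bath onto its Fermi sea, and the conditional measures tend to (\ref{pair}).

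Finally, given the other species, $n_s$ is a free history whose time-dependent level energy lies between $\epsilon_s-|U|$ and $\epsilon_s+|U|$. The FKG inequality gives the last assertion. \qed

\subsection{Removal of the cutoff: proof of Lemma~\ref{lem:cont}}

At fixed $\Omega$ the function $\Delta$ is bounded and the expansion converges absolutely. We may therefore pass from finite baths to $\mu|_{[-\Omega,\Omega]}$.

We expand the determinant in pairings of upward with downward jumps, and call each pair an \emph{arc}. A pairing contributes $(-1)^{\rm cr}\prod|\Delta|$, where cr counts the pairs of arcs with interleaved endpoints. The history is the boundary value plus the sum modulo $2$ of the indicators of its arcs. An arbitrary finite set of arcs with distinct endpoints comes from a pairing exactly when each arc is crossed an even number of times. We call such a set admissible.

Let the arcs form a Poisson process in $[0,L]$. For the band cutoff, arcs of length $\tau$ have intensity $w(\tau)=(1-e^{-\Omega\tau})/(\pi\tau)$. On the lattice, each arc has intensity $a^2w(\tau)$ with $w(\tau)=1/(\pi\tau)$. Let $I$ be the total intensity. The unnormalized average of $f$ for one species is
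\begin{equation}
\label{arcs}
e^I\,\E\Big[f\,\mathbf 1_{\rm admissible}\,(-1)^{\rm cr}\prod_{\rm arcs}\psi\Big],\qquad\psi=|\Delta|/w .
\end{equation}
Since $\rho$ is finite, $|\psi-1|\le C_\rho/w$ for either orientation of an arc. The exponential formula for Poisson processes then bounds the product in $L^2$, uniformly in both cutoffs.

The arcs shorter than $\tau$ have mean total length $O(L\tau)$, and their mean total of $C_\rho/w$ is $O(C_\rho L\tau)$. The mean number of crossings that involve one of them is at most
\begin{equation}
\label{crossings}
CL\int_0^\tau\!dx\int_0^L\!dy\,\frac{\min(x,y)}{xy}\le CL\tau\log\frac{2L}\tau .
\end{equation}
On the lattice, two arcs share an endpoint with probability $O(La\log^2(L/a))$. Removing short uncrossed arcs changes neither the orientation nor the admissibility of the longer ones. So removing all arcs shorter than $\tau$ changes the integrand of (\ref{arcs}) by an amount that tends to zero in probability as $\tau\to0$, uniformly as the cutoffs are removed.

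In both regularizations, the longer arcs converge to the Poisson process of intensity $1/(\pi\,\text{length})$, and the integrand is almost surely continuous in their endpoints. The two expectations therefore have the same limit. For two species we use two independent processes and include the exponential of (\ref{pair}) in $f$.

It remains to prove positivity. Let $Z(L)$ be the lattice partition function of (\ref{ising}), and $I(L)$ the corresponding total intensity. In a short dyadic window of length $\tau_0$, crossings have probability $O(\tau_0^2)$ by (\ref{crossings}). Hence $Z(\tau_0)\ge\frac12e^{I(\tau_0)}$ for a fixed small $\tau_0$ and all small $a$. Since $J_m\ge0$, concatenation of histories gives $Z(L)\ge Z(\tau_0)^{L/\tau_0}$. The arcs that are not contained in one short window have total intensity at most $CL\log L$. Thus
\begin{equation}
\label{Zlower}
Z(L)\ge e^{I(L)-CL\log L},
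\end{equation}
which completes the proof. \qed

\subsection{Roughness: proof of Lemma~\ref{lem:mix}(d)}

The functional $Y_\ell$ is subadditive under sums modulo $2$. On a single arc of length $\tau\le L$ it equals
\[
y(\tau)=\int\frac{2\min(\tau,|v|)}{v^2+\ell^2}\,dv\le C\min\big(\sqrt{\tau/\ell},\lambda_\ell\big).
\]
Drop the signs and the admissibility condition in the arc expansion. For one species with weight (\ref{ising}), the unnormalized average of $e^{Y_\ell/\lambda_\ell}$ is at most
\[
\exp\Big[\sum_{\rm arcs}\frac{a^2}{\pi\tau}e^{y(\tau)/\lambda_\ell}\Big]\le e^{I(L)+CL\lambda_\ell}.
\]
We divide by (\ref{Zlower}) and multiply over the two species. The exponential in (\ref{pair}) costs a further factor of at most $e^{CL}$. \qed

\section{Decay of correlations for the flat band}
\label{app:perc}

\subsection{Reduction to percolation}

Consider independent percolation on the two lines $a\mathbb Z\times\{\up,\dn\}$, in which an edge of Ising coupling $J$ is open with probability $1-e^{-J}$. Let $B_j$ be the set of sites with time in $[j,j+1)$. Let $\vartheta(R)$ be the probability that $B_0$ is connected to some $B_j$ with $|j|\ge R$. We prove below that, uniformly in small $a$,
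\begin{equation}
\label{perc}
\sum_j\Prob(B_0\leftrightarrow B_j)\le C,\qquad\vartheta(R)\le C\frac{\log(2R)}R\quad(R\ge1).
\end{equation}

Theorem~1.1 of Ref.~\cite{DSS} concerns a finite ferromagnetic Ising model with arbitrary fields in $[-\infty,\infty]$. It states that the influence on a spin of switching a set $A$ from all minus to all plus is largest at zero field. At zero field this influence is a connection probability in the random cluster model, which is dominated by independent percolation~\cite{Grimmett}. Thus, under any conditioning of other sites,
\begin{equation}
\label{influence}
0\le\av{\xi_v\,|\,\xi_A\equiv1}-\av{\xi_v\,|\,\xi_A\equiv0}\le\Prob(v\leftrightarrow A).
\end{equation}

By monotone coupling, a change of the configuration on $B_j$ changes any conditional mean of $F$ by at most
\[
c_j=2\sum_s\int_0^L\eta(t)\,\Prob\big((t,s)\leftrightarrow B_j\big)\,dt .
\]
By (\ref{perc}), $\max_jc_j\le C\|\eta\|_\infty$ and $\sum_jc_j\le C\int\eta$. Revealing the blocks in order and applying Azuma's inequality proves Lemma~\ref{lem:mix}(a). Conditioning on the three blocks that determine $f$ proves (b). For (c), take $A$ to be the exterior of the window, contracted to one vertex, and sum (\ref{influence}) using the bound on $\vartheta$.

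\subsection{Proof of Eq.~(\ref{perc})}

The two lines together carry long edges with intensity $dt\,dt'/(t-t')^2$. This is the borderline case in which Aizenman and Newman proved absence of percolation~\cite{AN}. We need uniformity in $a$, so we give a proof, following the renormalization of Ref.~\cite{DGT}. We use the Harris and van den Berg--Kesten (BK) inequalities~\cite{Grimmett}.

\emph{Unit scale.} Call the gap between two neighboring sites of one line a \emph{cut} if no open edge of that line of length at most $1$ spans it. Its probability is $\exp(-\sum_{m\le1/a}mJ_m)$, which lies between $ca$ and $Ca$. For two gaps at distance $d\le1$, the edges spanning both have total coupling at most $\frac12\log(1/d)+C$. So both are cuts with probability at most $Ca^2d^{-1/2}$. By the second moment method, a unit interval contains a cut with probability at least $c$.

Require a cut on each side of a given site, and no open rung or edge longer than $1$ with an endpoint within distance $1$ of it. By Harris's inequality, the cluster of the site stays within distance $1$ with probability at least some $c_0>0$.

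\emph{Renormalization.} Say that $[x,y]$ is $R$-crossed if an open path with edges of length at most $R$ joins a time $\le x$ to a time $\ge y$. Let $q_R$ be the probability that $[0,5R]$ is not $R$-crossed. Cuts on both lines with no rung between them show that $q_1\ge c$.

Let $M$ be a large integer. In $[2MR,3MR]$ choose $\lfloor M/8\rfloor$ intervals $I_j$ of length $5R$, with left ends $8R$ apart. The events $A_j$ that $I_j$ is not $R$-crossed are independent. Call an edge \emph{live} if it is open and its left endpoint is connected beyond distance $1$ without using it. An edge of coupling $J$ fails to be live with probability at least $e^{-(1-c_0)J}$.

Let $A_j'$ be the event that no live edge with length in $(R,MR]$ has a span meeting $I_j$. The edges in question have total coupling at most $\log M+C$. Harris's inequality gives
\[
\Prob(A_j\cap A_j')\ge c\,q_RM^{c_0-1}.
\]
On $A_j$, a self-avoiding $MR$-crossing of $[0,5MR]$ must use one of these edges. That edge is live, since both ends of the path are far from it. So $A_j\cap A_j'$ prevents a crossing, and inclusion--exclusion yields
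\[
q_{MR}\ge\max\big(c\,q_RM^{c_0-1},\ c\,q_RM^{c_0}-M^2q_R^2\big).
\]
Fix $M\ge12$ with $cM^{c_0}\ge2$. If $q_R\le M^{-2}$, then $q_{MR}\ge q_R$. Otherwise $q_{MR}\ge cM^{-3}$. Hence $q_R\ge c$ whenever $R$ is a power of $M$.

\emph{A first decay bound.} For such $R$, require that $[R,6R]$ and $[-6R,-R]$ are not $R$-crossed, and that no open edge longer than $R$ has an endpoint in $[-6R,6R]$. This has probability at least $c$, and it disconnects $[-R,R]$ from the complement of $(-6R,6R)$.

Take $R_j=M^{jn}$. For $j<n$, consider the event that such a connection exists at scale $R_j$ using edges of length at most $R_{j+1}/2$. It depends only on edges contained in $[-R_{j+1},R_{j+1}]$ but not in $[-R_j,R_j]$. These $n$ events are therefore independent. An open edge longer than $R_{j+1}/2$ has an endpoint in $[-6R_j,6R_j]$ with probability at most $CM^{-n}$. Thus $\vartheta(M^{n^2})\le(1-c)^n+CnM^{-n}$, and so
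\begin{equation}
\label{firstdecay}
\vartheta(R)\le Ce^{-c\sqrt{\log R}}.
\end{equation}

\emph{Summability.} Work in a finite volume, and let $\Sigma=\max_i\sum_j\Prob(B_i\leftrightarrow B_j)$. Some open edge joins $B_i$ to $B_j$ with probability at most $C/(i-j)^2$. Decompose a path at its first exit from $2R+1$ consecutive blocks. The BK inequality gives
\[
\Sigma\le2R+1+C\,\Sigma\sum_{i=0}^R\frac{\vartheta(i)}{R+1-i}.
\]
The last sum tends to zero by (\ref{firstdecay}). Choosing $R$ large bounds $\Sigma$ uniformly in the volume, which is the first part of (\ref{perc}).

Finally, a path from $B_0$ to distance $R$ steps between distinct pairs of blocks $(i,j)$ with $\sum\min(|i-j|,R)\ge R$. Taking expectations and using BK once more gives $R\,\vartheta(R)\le C\sum_{m\ge1}\min(m,R)/m^2$. This is the second part. \qed

\section{Nonvanishing of the response}
\label{app:pos}

We prove Lemma~\ref{lem:pos}. Let $\bar n=\bar n_\up\pm\bar n_\dn$ and $L=\lceil r^{-6/5}\rceil$. All averages have the boundary condition $+$, and $a\to0$ is taken before $r\to0$.

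\emph{Susceptibility.} Given $n_\dn$, the history $n_\up$ is an Ising ferromagnet in a bounded field. Divide $[0,L]$ into intervals $I$ of small dyadic length $\tau_0$. By the FKG inequality,
\[
\mathrm{Var}(L\bar n)\ge\sum_I\Big\langle\mathrm{Var}\Big(\int_In_\up\,dt\,\Big|\,n_\dn\Big)\Big\rangle .
\]
The conditional probability that $\int_In_\up>2\tau_0/3$ decreases if we impose $n_\up=0$ outside $I$. Removing the field then costs a bounded factor. In the representation (\ref{arcs}), there is probability at least $c\tau_0$ of one arc longer than $0.9\,\tau_0$, with all others of total length below $0.1\,\tau_0$. Crossings have probability $O(\tau_0^2)$, and the normalization is at most $e^{I(\tau_0)}$. So the conditional probability is bounded below, for small fixed $\tau_0$. The same holds for $\int_In_\up<\tau_0/3$. Hence $\mathrm{Var}(L\bar n)\ge cL$, and (\ref{Kr}) gives $\chi_\pm>0$.

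\emph{Long times.} Let $\ell_1=r^{-1/10}$. We claim that, uniformly for $\ell\in[\ell_1,2\ell_1]$,
\begin{equation}
\label{IR}
\ell\av{\bar n;\Phi_{i\ell}}\longrightarrow i\sum_se^{-2\pi in_s^0}(\chi_{\up s}\pm\chi_{\dn s})=ie^{-2\pi in_\up^0}\chi_\pm\ne0,
\end{equation}
where the equality uses the hypothesis of the lemma. The kernel $p_{i\ell}$ is a Poisson kernel. Put $P_s=p_{i\ell}*n_s$ and
\[
\varphi_s(P)=\frac{1-e^{-2\pi iP}}{2\pi}-ie^{-2\pi in_s^0}P,
\]
so that $\varphi_s'(n_s^0)=0$. By (\ref{Phi}), up to an additive constant,
\[
\ell\,\Phi_{i\ell}=\sum_sie^{-2\pi in_s^0}L\bar n_s+\sum_s\int\big[\varphi_s(P_s(u))-\varphi_s(n_s(\infty))\big]du .
\]
The first sum gives the limit in (\ref{IR}). In the second, the part with $u\notin[\sqrt L,L-\sqrt L]$ has variance $O(\sqrt L)$ by Lemma~\ref{lem:mix}(a). Its covariance with $\bar n$ therefore tends to zero.

For the remaining $u$, Lemmas~\ref{lem:sand}, \ref{lem:cont} and~\ref{lem:mix}(c) show that $\av{P_s(u)}\to n_s^0$ uniformly. Fix $\varepsilon>0$. We have $|\partial_uP_s|\le C/\ell$, so Lemma~\ref{lem:mix}(a) and a union bound give $|P_s(u)-n_s^0|\le\varepsilon$ for all these $u$, except with probability $CLe^{-c\varepsilon^2\ell}$. We may thus truncate $P_s$ to this range at negligible cost. The truncated integral has Lipschitz constant $C\varepsilon$, so its covariance with $\bar n$ is $O(\varepsilon)$. This proves (\ref{IR}).

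\emph{Conclusion.} Let $\psi\ge0$ be a smooth bump supported in $[1,2]$, and set $f(x)=\int\psi(\ell/\ell_1)e^{-i\ell x}d\ell$. Then $\|f\|_2=C\ell_1^{1/2}$. The complex measure $f\,dx$ has $\Delta(t)=\int\psi(\ell/\ell_1)(t-i\ell)^{-1}d\ell$. By (\ref{Kr}) and Cauchy's formula,
\[
\int\big(K_\up^{(r)}\pm K_\dn^{(r)}\big)f\,dx=\pi\int\psi(\ell/\ell_1)\av{\bar n;\Phi_{i\ell}}\,d\ell .
\]
The right side has a nonzero limit by (\ref{IR}). Hence $\|K_\up^{(r)}\pm K_\dn^{(r)}\|_2\ge cr^{1/20}$. For small $r$ this exceeds the approximation error $Cr^{1/7}$ of Proposition~\ref{prop}, so $K_\up\pm K_\dn\ne0$ in $L^2$. \qed

\section{Shape of the band and high energy noise}
\label{app:UV}

We prove Lemma~\ref{lem:UV}. For large $\Omega$, interpolate along the baths
\[
\mu_\lambda=\mu_N+\lambda(\nu_1-\nu_2),\qquad\nu_1=(\mu_0-\mu_{\rm sc})\mathbf 1_{|x|\le\Omega},\qquad\nu_2=(\mu_N-\mu_{\rm sc})\mathbf 1_{|x|>\Lambda},
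\]
for $0<\lambda<1$. We discretize $\mu_0$ and $\mu_{\rm sc}$ at the midpoints of a fine symmetric grid having $0$ and $\pm\Lambda$ as nodes. The endpoint $\lambda=1$ is then $\mu'$, and the bounds below hold for all sufficiently fine grids. Decoupled levels only add a constant to the energy.

Let $\Psi$ be a ground state and $\hat H=H-E$. For a level at $x>0$ with hopping $v$, we have $(\hat H+x)c_s\Psi=-vd_s\Psi$. For $x<0$ we have $(\hat H+|x|)c_s^\dagger\Psi=vd_s^\dagger\Psi$. The Hellmann--Feynman theorem therefore gives, for almost every $\lambda$,
\begin{equation}
\frac{dE}{d\lambda}=-\sum_s\int f_s\,d(\nu_1-\nu_2),\qquad
f_s(x)=\begin{cases}\av{d_s\Psi|(\hat H+x)^{-1}|d_s\Psi},&x>0,\\ \av{d_s^\dagger\Psi|(\hat H+|x|)^{-1}|d_s^\dagger\Psi},&x<0.\end{cases}
\end{equation}
Since $|f_s|\le1/|x|$ and $|f_s'|\le1/x^2$, integration by parts bounds the $\nu_2$ term by $Cr\Lambda^{-1/2}\log\Lambda\le Cr^3$.

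For the $\nu_1$ term, let $A$ be the sum of the spectral measures of $\hat H$ in $d_s\Psi$ and $d_s^\dagger\Psi$. It is a probability measure on $[0,\infty)$. For an operator $O$, put
\[
\mathcal G_O(z)=\av{\Psi|O(z-\hat H)^{-1}d_s^\dagger+d_s^\dagger(z+\hat H)^{-1}O|\Psi}.
\]
The equations of motion for $d_s$ and the bath operators give
\[
\Big[z-\epsilon_s-h_s-\int\frac{\mu_\lambda(dx)}{z-x}\Big]\mathcal G_{d_s}(z)=1+U\,\mathcal G_{\hat n_{-s}d_s}(z).
\]
Take $z=i\omega$ with $\omega\ge1$. The integral is bounded, because $\mu_\lambda$ is a symmetric measure of density at most $1/\pi$ plus a noise term controlled by the bound on $X$. Both Green functions are at most $2/\omega$ in modulus. Hence
\[
\int\frac{y^2}{y^2+\omega^2}A(dy)=1-\mathrm{Re}\big[i\omega\,\mathcal G_{d_s}(i\omega)\big]\le\frac C\omega ,
\]
and so $A([\omega,\infty))\le C/\omega$. For $x>0$ it follows that
\[
\Big|f_s(x)+f_s(-x)-\frac1x\Big|=\int\frac{y\,A(dy)}{x(x+y)}\le C\,\frac{\log(2+x)}{x^2}.
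\]
The measure $\nu_1$ is symmetric, with density at most $\min(1,x^2/D^2)$. The term $1/x$ contributes a constant independent of $h$, and the rest contributes $O(\log D/D)$. Integrating over $\lambda$ proves the lemma. \qed

\end{document}
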